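# Consistent contrastive embeddings from noisy recordings of Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Contrastive embeddings are compared across animals and recording techniques, but the theory behind this practice treats a recording as a noise-free, invertible image of the latent state. Here the recording is an arbitrary unknown noisy channel applied to a latent Markov chain with a spectral gap. We ask when every modality yields its Bayes estimate of the same slow coordinates. For dot-product InfoNCE at one long time offset, under a uniform spectral expansion and a diversity condition, we find the limiting embedding. It is consistent exactly when all retained decay rates are below twice the slowest one. A designed mixture of offsets removes this threshold. With $T$ samples and a fixed feature dictionary that sees the slow modes, its estimation error is of order at most $T^{-\kappa/2+\gamma}$ for any $\gamma>0$. Here $\kappa$ is the probability that planar Brownian motion, started at the least favourable slow eigenvalue, leaves the unit disc before meeting the rest of the spectrum. The design needs the approximate location of the spectrum, unless the chain is reversible with nonnegative spectrum. A lower bound for a family of Gaussian chains shows that no estimator improves the exponent in general.**

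Latent spaces estimated from different cells, animals and instruments are only comparable if they describe the same variables. Schneider, Lee and Mathis [1] addressed this with CEBRA, a contrastive method in which the analyst designs the distributions of positive and negative samples. They found similar embeddings in spiking and calcium data. Building on identifiability theory [2–4], they also showed that optimal embeddings agree up to a linear map whatever the modality, provided that each recording is an injective, deterministic function of the latent state.

Spike counts from finitely many neurons do not satisfy this assumption. Identifiability results that allow noise recover the latent distribution, but typically require additive noise [5, 6] or a completeness condition on the channel [7, 8]. They do not say what a contrastive encoder learns from a noisy recording, or how long the recording must be.

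We answer both questions for the slow coordinates of a latent Markov chain, with no model of the noise. Standard time-contrastive learning turns out to have a sharp limitation. The freedom to design the sampler overcomes it, at the best possible worst-case exponent.

## Results

### Consistency under noise

A noisy sample $X$ does not determine the latent state $U$. We therefore call embeddings *consistent* if there is one latent map $\Phi$ such that, in every modality, the embedding is an invertible affine image of the Bayes estimate $\mathbb E[\Phi(U)\mid X]$.

Without noise, this is agreement up to an affine map. If a calcium signal is a noisy function of the spikes, it says that the calcium embedding is the best predictor of the spike embedding, up to an affine map. The coordinates $\Phi$ that we recover are slowly decaying eigenfunctions of the latent dynamics.

### One long offset is consistent below twice the slowest rate

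Suppose that the transition density has a uniform expansion in bounded eigenfunctions $\varphi_j$ with decay rates $\lambda_1\le\lambda_2\le\cdots$. Put $a_j(x)=\mathbb E[\varphi_j(U)\mid X=x]$, and give the monomial $\prod_j a_j^{\alpha_j}$ the rate $\sum_j\alpha_j\lambda_j$. Let the embedding dimension be the number of nonconstant monomials with rate at most a cutoff $\nu$.

Under a linear independence condition, dot-product InfoNCE minimizers converge to the list of these monomials as the offset grows, up to a linear map (Theorem 1). The limit is consistent if and only if $\nu<2\lambda_1$. From that cutoff on, dropping frames at random already destroys consistency (Corollary 1).

Extra dimensions therefore need not reveal extra variables. If $\lambda_2=10.5\lambda_1$, the ten-dimensional limit is $(a_1,a_1^2,\dots,a_1^{10})$, with no coordinate for the second mode.

### Designed offsets remove the threshold

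We next draw positives and negatives from $O(\log T)$ offsets, weighted by the positive and negative coefficients of a polynomial (Methods). The encoders are linear in a dictionary of possibly nonlinear features. The dictionary must have finite fourth moments and must see the slow modes.

Let $F$ contain the unwanted part of the latent spectrum, and define
$$
\kappa_F(z)=\Pr\big(\text{planar Brownian motion from } z \text{ leaves the unit disc before hitting } F\big).
$$
Let $\kappa$ be its minimum over a set containing the slow eigenvalues. For a fixed dictionary and any finite number of slow modes, InfoNCE then recovers the Bayes embedding with error $O_P(T^{-\kappa/2+\gamma})$, plus the dictionary's approximation error (Theorem 2). One sampler serves all modalities, and the dynamics need not be reversible.

For reversible dynamics with nonnegative spectrum, the sampler can be learned from the recording, with $O(\log^2T)$ offsets and no loss in the exponent (Theorem 3). If the spectrum is countable, as for an elliptic diffusion on a closed manifold, then $\kappa=1$. The rate is then nearly parametric in every latent dimension.

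### The exponent cannot be improved

Take any spectrum closed under conjugation and products, and an isolated eigenvalue that is not a product. We construct a chain with this spectrum on which no estimator beats $T^{-\kappa/2}$ across modalities, even if it knows the dynamics (Theorem 4). On that chain, no bounded range of offsets identifies the slow embedding, even with unlimited data.

For example, let a slow mode of rate $\lambda$ sit above a continuum of faster modes with rates in $[\Lambda,\infty)$, where $\lambda<\Lambda\le2\lambda$. Then
$$
\kappa=\frac{\int_\lambda^\Lambda(\cosh\Lambda-\cosh u)^{-1/2}\,du}{\int_0^\Lambda(\cosh\Lambda-\cosh u)^{-1/2}\,du}, \tag{1}
$$
which tends to $\frac2\pi\arccos(\lambda/\Lambda)$ as the sampling interval shrinks. For independent pairs at a single offset, the corresponding exponent is at most $1-\lambda/\Lambda$, which is strictly smaller. At $\Lambda=2\lambda$ the two limiting rates are $T^{-1/3}$ and $T^{-1/4}$.

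## Discussion

Under noise, consistency across modalities depends on the sampling design. A single long offset provides it within a factor of two of the slowest rate. Signed mixtures of offsets provide it beyond that range, at a statistical cost set by the geometry of the spectrum.

Several ingredients have precedents. Conditional means of eigenfunctions appear in projected Markov models [9], and contrastive features are known to carry posterior information [10]. The reduction of a softmax loss to a singular value problem under weak dependence appears in [11], and the resulting quadratic loss is that of [12]. Theorem 1 carries this expansion to all orders. Harmonics also arise, for a different reason, in noise-free slow feature analysis [13].

Weighted lags filter transfer operators in [14], and negatives are designed to remove slow noise in [15]. Our learned sampler uses a regularized Lanczos eigenproblem, as do methods in physics [16, 17]. Harmonic measure classically governs analytic continuation [18], and duality with complex analysis gives minimax bounds for population recovery [19]. Our contributions are the consistency threshold and the learning exponent, with its attainment by InfoNCE and its lower bound.

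The results have limits. They concern unnormalized dot products, infinitely many negatives and global minimizers, so they do not cover CEBRA's default cosine similarity or its training algorithm. Our sampler makes informative pairs so rare that the loss is effectively quadratic, and in practice one would minimize that quadratic loss directly. We recover slow coordinates, not the whole latent model. The lower bound holds for constructed chains, and a particular chain with the same spectrum may be easier.

## Methods

### Notation

The latent process $(U_t)$ is a stationary Markov chain with marginal $\mu$. All spaces are standard Borel. The transition operator $P$ acts on mean-zero functions in $L^2(\mu)$. Its spectrum $\Sigma$ lies in the open unit disc $\mathbb D$, so $\sum_k\|P^k\|<\infty$.

A *modality* is a Markov kernel $K$. Given the latent path, the observations $X_t\sim K(\cdot\mid U_t)$ are independent. Matrix norms are Frobenius norms unless stated otherwise. For a polynomial $g$, we write $|g|_2$ for the Euclidean norm of its coefficients.

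Sensors with finite memory and finite receptive fields fit this setup: append the last $\ell$ latent states and noise draws to the state. The $\ell$-th power of the new operator maps into functions of the current $U_t$. Hence its spectrum lies in $\Sigma\cup\{0\}$ and its slow eigenfunctions are unchanged. The enlarged chain is generally not reversible.

### Objective

For encoders $f,f'$ into $\mathbb R^d$, put $\psi(x,y)=f(x)^\top f'(y)$. With positive distribution $p$ and negative distribution $q$, the generalized InfoNCE loss [1] is
$$
\mathcal L=\mathbb E_x\Big[\log\mathbb E_{y\sim q(\cdot|x)}e^{\psi(x,y)}-\mathbb E_{y\sim p(\cdot|x)}\psi(x,y)\Big].
$$
*Single-offset learning* uses the positive pair $(X_0,X_t)$ and independent negatives from the marginal.

### Sampling

Let $\xi$ be a finite vector of features with nonsingular covariance. For the analysis, standardize it so that $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$, and put $Q=\mathbb E|\xi|^4$. The number of features is at most $\sqrt Q$.

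The algorithm centres and whitens the features on $X_1,\dots,X_T$, which gives $\hat\xi$. It uses encoders $f=W\hat\xi$ and $f'=W'\hat\xi$. With time indices modulo $T$, define
$$
\hat C_k=\frac1T\sum_t\hat\xi(X_t)\hat\xi(X_{t+k})^\top,\qquad C_k=\mathbb E\,\xi(X_0)\xi(X_k)^\top .
$$

A *design* is a real polynomial $w(z)=\sum_{k\ge1}w_kz^k$ with $\sum|w_k|\le T$. Put $\varepsilon=T^{-5}$ and sample indices as follows.

- The reference index $t$ is uniform.
- The positive index is $t+k$ with probability $\varepsilon\max(w_k,0)$, and otherwise uniform.
- The negative index is $t+k$ with probability $\varepsilon\max(-w_k,0)$, and otherwise uniform.

The expectations in $\mathcal L$ are taken exactly over these indices.

### Learning the design

Put $n=\lceil\log^2T\rceil$ and $\eta=T^{-1/2}\log^4T$. On real polynomials of degree at most $n$, define
$$
H_0(g,\tilde g)=\sum_{i,j}g_i\tilde g_j\operatorname{tr}\hat C_{i+j+1}+\eta\sum_ig_i\tilde g_i,\qquad
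H_1(g,\tilde g)=\sum_{i,j}g_i\tilde g_j\operatorname{tr}\hat C_{i+j+2}.
$$
Let $g^{(1)},g^{(2)},\dots$ be $H_0$-orthonormal generalized eigenvectors of $H_1$, with eigenvalues $\beta_1\ge\beta_2\ge\cdots$. The *learned design* for $J$ time scales is
$$
w(z)=z\sum_{j\le J}g^{(j)}(z)^2.
$$
If $H_0$ is not positive definite, or if $\sum|w_k|>T$, put $w=0$.

## Supplementary Note 1

### Single-offset minimizers are monomials in Bayes estimates

**Assumption 1.** For large $t$, the pair $(U_0,U_t)$ has density
$$
1+\sum_{j=1}^J\rho_j^t\,\varphi_j(u)\varphi'_j(v)+O(e^{-\lambda_*t})
$$
with respect to $\mu\otimes\mu$, uniformly in $u,v$. The rates $\lambda_j=-\log|\rho_j|$ satisfy $0<\lambda_1\le\dots\le\lambda_J<\lambda_*$. Each of the families $(\varphi_j)$ and $(\varphi'_j)$ is bounded, mean-zero and linearly independent. Complex conjugation permutes the triples $(\rho_j,\varphi_j,\varphi_j')$.

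This covers finite irreducible aperiodic chains, and elliptic diffusions on closed connected manifolds, when the retained eigenvalues are semisimple.

Put $a_j=\mathbb E[\varphi_j(U_0)\mid X_0]$ and $a'_j=\mathbb E[\varphi'_j(U_0)\mid X_0]$. For a cutoff $\nu\in[\lambda_1,\lambda_*)$, let
$$
\mathcal A=\{\alpha\in\mathbb N_0^J:\ 0<\alpha\cdot\lambda\le\nu\},\qquad d=|\mathcal A|,\qquad m_K=(a^\alpha)_{\alpha\in\mathcal A}.
$$
Let $\nu_+$ be the smaller of $\lambda_*$ and the least value of $\alpha\cdot\lambda$ above $\nu$. Conjugate coordinates of $m_K$ encode real and imaginary parts, so we allow complex matrices in this note.

**Definition 1.** A modality is *diverse* if each of the families $\{1,a^\alpha:\alpha\in\mathcal A\}$ and $\{1,a'^\alpha:\alpha\in\mathcal A\}$ is linearly independent in $L^2$.

**Theorem 1.** *Under Assumption 1, fix a diverse modality. Consider measurable encoders $f,f'$ into $\mathbb R^d$, with $f'$ integrable. If their population loss at offset $t$ is within $e^{-2\nu_+t}$ of the infimum, then for large $t$ there is an invertible matrix $L$ with*
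$$
\mathbb E\,|Lf(X_0)-m_K(X_0)|\le Ce^{-(\nu_+-\nu)t}.
$$
*The constant depends on neither $t$ nor the encoders.*

*Proof.* Let $\pi$ be the law of $X_0$. Integrating the latent density against the two posteriors shows that $(X_0,X_t)$ has density
$$
r(x,y)=1+\sum_j\rho_j^ta_j(x)a_j'(y)+O(e^{-\lambda_*t})
$$
with respect to $\pi\otimes\pi$. Put $\theta=e^{-\nu_+t}$, and take $t$ so large that $r\ge\frac12$ and $\theta\le\frac12$. Expanding the logarithm gives, uniformly,
$$
\log r=\sum_{\alpha\in\mathcal A}c_\alpha\rho^{t\alpha}a^\alpha(x)a'^\alpha(y)+O(\theta),\qquad c_\alpha=\frac{(-1)^{|\alpha|-1}(|\alpha|-1)!}{\alpha!}\ne0. \tag{2}
$$

For a given $\psi$, let $D(x,\cdot)$ be $\psi-\log r$ centred under $p(\cdot|x)$. Then
$$
\mathcal L=\mathbb E\,k(X_0)-\mathbb E\log r(X_0,X_t),\qquad k(x)=\log\mathbb E_{p(\cdot|x)}e^{D}\ge0 .
$$
The sum in (2) is a real kernel of rank at most $d$, so it is an admissible $\psi$. For this choice $D=O(\theta)$ and $k=O(\theta^2)$. The given encoders therefore satisfy $\mathbb Ek=O(\theta^2)$.

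Fix $x$ and let $s=\operatorname{sign}D-\mathbb E_p\operatorname{sign}D$. Then $1+\theta s$ is a probability density with respect to $p(\cdot|x)$. The Gibbs variational inequality and $z\log z\le z(z-1)$ give
$$
k(x)\ge\mathbb E_p[(1+\theta s)D]-\mathbb E_p[(1+\theta s)\log(1+\theta s)]\ge\theta\,\mathbb E_p|D|-\theta^2 .
$$
Since $r\ge\frac12$, it follows that $\iint|D|\,d\pi\,d\pi=O(\theta)$.

By diversity there are bounded functions $v_\alpha$ with $\int v_\alpha\,d\pi=0$ and $\int v_\alpha a'^\beta d\pi=\delta_{\alpha\beta}$ for $\alpha,\beta\in\mathcal A$. Integrating $D(x,\cdot)$ against $v_\alpha$ and using (2) yields
$$
\Big\|f^\top\!\!\int f'v_\alpha\,d\pi-c_\alpha\rho^{t\alpha}a^\alpha\Big\|_{L^1(\pi)}=O(\theta).
$$
Divide by $c_\alpha\rho^{t\alpha}$, whose modulus is at least $|c_\alpha|e^{-\nu t}$. This defines the rows of $L$ and proves the bound.

If $L$ were singular for arbitrarily large $t$, unit combinations of the $a^\alpha$ would have arbitrarily small $L^1$ norm. This contradicts diversity. ∎

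### The threshold is twice the slowest rate

**Corollary 1.** *Under Assumption 1, diverse modalities exist. Their limits $m_K$ are consistent if and only if $\nu<2\lambda_1$. If $\nu\ge2\lambda_1$, every diverse modality is inconsistent with its version in which each frame is independently erased with a fixed probability in $(0,1)$.*

*Proof.* Let $h$ be a real orthonormal basis for the span of the real and imaginary parts of all $\varphi_j,\varphi'_j$. Let $K(\cdot|u)$ have density $1+x^\top h(u)$ with respect to the uniform law on a small centred cube. Then $\mathbb E[h\mid X=x]=x$. The $a_j$ are independent linear forms in $x$, and so are the $a'_j$. This modality is therefore diverse.

If $\nu<2\lambda_1$, then $m_K$ is the Bayes estimate of $(\varphi_j)_{\lambda_j\le\nu}$, which does not depend on $K$.

Now let $\nu\ge2\lambda_1$, and let $K^\circ$ be the erased version, with output $X^\circ$. On retained frames the posterior is unchanged, so $K^\circ$ is diverse and $m_{K^\circ}=m_K$ there. On an erased frame $m_{K^\circ}=0$.

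Consistency and the tower property would make $\mathbb E[m_K(X)\mid X^\circ]$ an affine image of $m_{K^\circ}(X^\circ)$. By diversity, the retained frames force this affine map to be the identity. The erased frame then gives $\mathbb Em_K=0$. But $|a_1|^2$ is a coordinate of $m_K$ and has positive mean. ∎

## Supplementary Note 2

**Assumption 2.** The sets $S$ (slow) and $F$ (fast) are disjoint compact subsets of $\mathbb D$, symmetric about the real axis, with $0\in F$ and $\Sigma\subset S\cup F$. The Riesz projection $\Pi$ of $P$ for $\Sigma\cap S$ has finite rank $d\ge1$, and $\kappa:=\min_S\kappa_F>0$.

Write $\Pi h=\Phi^\top\mathbb E[\Phi'h]$ with real $d$-vectors of functions $\Phi,\Phi'$. Put
$$
A=\mathbb E[\Phi(U_0)\xi(X_0)^\top],\qquad A'=\mathbb E[\Phi'(U_0)\xi(X_0)^\top].
$$

**Definition 2.** The dictionary *sees the slow modes* with constant $c_0>0$ if the $d$-th singular values of $A$ and $A'$ are at least $c_0$. Its *approximation error* is $e_\xi=\|A\xi-\mathbb E[\Phi(U_0)\mid X_0]\|_{L^2}$.

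The function $A\xi$ is the orthogonal projection of the Bayes embedding onto the dictionary. In particular $e_\xi=0$ for indicator features on a finite alphabet. All $L^2$ errors refer to a fresh observation.

### Polynomials attain the escape probability

We use the following classical facts.

**Theorem A** [20]. *Planar Brownian motion almost surely misses a given countable set that excludes its starting point. For compact $E\subset\mathbb D$ there is a finite measure $e$ on $\partial E$ such that, for $z\in\mathbb D\setminus\partial E$,*
$$
1-\kappa_E(z)=\int G(z,\zeta)\,e(d\zeta),\qquad G(z,\zeta)=\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big| .
$$

Discretizing this measure is a standard step in approximation theory.

**Proposition 1.** *For $\gamma>0$ there are a real polynomial $g$ and a number $m>0$ with*
$$
|g|\le1\ \text{on }\overline{\mathbb D},\qquad |g|<e^{-m(1-\gamma)}\ \text{on }F,\qquad |g|>e^{-m(1-\kappa+\gamma)}\ \text{on }S.
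$$

*Proof.* A Brownian path stopped on the unit circle is compact, so it meets every closed neighbourhood of $F$ only if it meets $F$. By Dini's theorem, a small closed neighbourhood $E$ of $F$ is disjoint from $S$ and satisfies $\kappa_E>\kappa-\gamma/2$ on $S$.

The kernel $G$ is uniformly continuous on $(S\cup F)\times\partial E$. Hence there are an integer $m$ and finitely many points $\zeta_i\in\partial E$ such that $m^{-1}\sum_iG(\cdot,\zeta_i)$ is within $\gamma/2$ of $1-\kappa_E$ on $S\cup F$.

The Blaschke product with zeros $\zeta_i$ has modulus $\exp(-\sum_iG(\cdot,\zeta_i))$, so it satisfies the three bounds. So does a slightly rescaled Taylor polynomial $g$ of high degree. To obtain real coefficients, replace $g(z)$ by $g(z)\overline{g(\bar z)}$ and $m$ by $2m$. ∎

### Designed sampling computes a weighted covariance

**Proposition 2.** *If $Q/T\to0$ and $n=O(\log^2T)$, then*
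$$
\sum_{k=1}^n\|\hat C_k-C_k\|=O_P\big(n^{3/2}\sqrt{Q/T}\big),
$$
*uniformly over modalities and dictionaries.*

*Proof.* For $k\ge0$ put $Z_t=\xi(X_t)\xi(X_{t+k})^\top-C_k$, so that $\mathbb E\|Z_t\|^2\le Q$. For $s>k$, conditioning on $U_k$ and $U_s$ gives $|\mathbb E\langle Z_0,Z_s\rangle|\le Q\|P^{s-k}\|$. The average of $T$ consecutive $Z_t$ therefore has mean square at most $C(k+1)Q/T$.

Wrapping indices and centring add errors of mean at most $C(k+1)\sqrt Q/T$. The case $k=0$ shows that the whitening matrix is $I+O_P(\sqrt{Q/T})$. Since each $C_k$ has operator norm at most one, summing over $k$ proves the claim. ∎

**Proposition 3.** *For a design $w$, put $R=\sum_kw_k\hat C_k$. Let $N_0$ have rank at most $d$, and suppose that $\|R\|$ and $\|N_0\|$ are bounded by a constant. For large $T$, minimizers of the loss exist, and each satisfies*
$$
\|W^\top W'/\varepsilon-N_0\|\le2\|R-N_0\|+O(T^{-3/2}).
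$$
*If $N_0$ is positive semidefinite, this also holds under the constraint $W=W'$.*

*Proof.* Put $\Theta=W^\top W'$. Uniformly drawn features have mean zero, so
$$
\mathcal L(\Theta)=-\varepsilon\langle R,\Theta\rangle+\frac1T\sum_t\log\mathbb E_{q(\cdot|t)}e^{\psi-\mathbb E_{q(\cdot|t)}\psi}.
$$
Whitening gives $|\hat\xi(X_t)|^2\le T$, and the non-uniform part of $q$ has mass at most $T^{-4}$. Hence
$$
\operatorname{Var}_{q(\cdot|t)}\psi=|\Theta^\top\hat\xi(X_t)|^2\,(1+O(T^{-3})).
$$
If $\|\Theta\|\le\varepsilon T$, then $|\psi|\le T^{-3}$. Writing $N=\Theta/\varepsilon$ and expanding the exponential, we obtain
$$
2\mathcal L/\varepsilon^2=\|N-R\|^2-\|R\|^2+O(T^{-3}\|N\|^2)\qquad(\|N\|\le T).
$$
This is positive on the sphere $\|N\|=T$. The loss is convex in $\Theta$ and vanishes at zero, so it is positive outside the sphere as well. Constrained minimizers therefore exist and satisfy $\|N\|\le3\|R\|$.

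Comparison with $N_0$ gives $\|N-R\|\le\|N_0-R\|+O(T^{-3/2})$. The triangle inequality finishes the proof. ∎

### Designed sampling is consistent

**Theorem 2.** *Under Assumption 2, let $0<\gamma<\kappa/2$. There is a design of degree $O(\log T)$, depending only on $S,F,\gamma,T$, with the following property.*

*Take any modality and dictionary, possibly varying with $T$, that see the slow modes with a fixed constant $c_0$ and satisfy $\sqrt Q\,T^{-\kappa/2+\gamma}\to0$. Then every minimizer admits a matrix $L$, invertible with probability tending to one, such that*
$$
\big\|Lf-\mathbb E[\Phi(U_0)\mid X_0]\big\|_{L^2}\le e_\xi+O_P\big(\sqrt Q\;T^{-\kappa/2+\gamma}\big). \tag{3}
$$
*The implied constants depend only on the latent chain, the basis $\Phi$, and $S,F,\gamma,c_0$.*

*Proof.* Take $g,m$ from Proposition 1, and put
$$
w(z)=z\,g(z)^\ell,\qquad \ell=\lceil\log T/(2m)\rceil .
$$
Since $|w|\le1$ on the disc, all $|w_k|\le1$.

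Let $h=\mathbb E[\xi(X_0)\mid U_0]$. Conditional independence gives $(C_k)_{ij}=\int h_iP^kh_j\,d\mu$ for $k\ge1$. Let $D$ be the matrix of $w(P)$ on the range of $\Pi$, in the basis $\Phi$. It is bounded, because $\sum_k\|P^k\|<\infty$. The spectral mapping theorem and the spectral radius formula give
$$
\|w(P)(I-\Pi)\|\le CT^{-(1-\gamma)/2},\qquad \|D^{-1}\|\le CT^{(1-\kappa+\gamma)/2}.
$$
The map $v\mapsto v^\top h$ is a contraction into $L^2(\mu)$, so
$$
\Big\|\sum_kw_kC_k-A^\top DA'\Big\|\le C\sqrt Q\,T^{-(1-\gamma)/2}.
$$
Apply Proposition 2, and then Proposition 3 with $N_0=A^\top DA'$. This gives
$$
W^\top W'/\varepsilon=A^\top DA'+O_P\big(\sqrt Q\,T^{-(1-\gamma)/2}\big).
$$
Multiply on the right by $A'^+D^{-1}$, where $A'^+$ is the pseudoinverse, and transpose. With $L^\top=W'A'^+D^{-1}/\varepsilon$, we obtain
$$
LW=A+O_P\big(\sqrt Q\,T^{-\kappa/2+\gamma}\big).
$$
The error tends to zero and the $d$-th singular value of $A$ is at least $c_0$, so $L$ is invertible with probability tending to one. Replacing $\hat\xi$ by $\xi$ costs $O_P(\sqrt{Q/T})$, and (3) follows. ∎

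The bounds on $S$ and $F$ in Proposition 1 are strict, so they persist on neighbourhoods of these sets. The spectrum thus needs to be known only to a tolerance that depends on $\gamma$ and does not shrink with $T$.

### The design can be learned for reversible dynamics

**Theorem 3.** *Let the chain be reversible with $\Sigma\subset[0,1)$. Suppose that the $J$ largest points $b_1>\dots>b_J>0$ of $\Sigma$ are isolated eigenvalues of finite total multiplicity $d$. Put $S=\{b_1,\dots,b_J\}$ and $F=(\Sigma\setminus S)\cup\{0\}$.*

*Fix a modality and a dictionary that sees these modes and has $Q<\infty$. With the learned design, (3) holds for every $\gamma>0$, for separate or shared encoders. The procedure is told only $J$ and $d$.*

*Proof.* We may assume $\gamma<\kappa/2$. Put $\delta=T^{-\kappa/2+\gamma}$, and let $\Phi=\Phi'$ be an orthonormal eigenbasis. The estimates below hold with probability tending to one.

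By the spectral theorem, $C_k=\int\rho^k\,dM(\rho)$ for $k\ge1$, where $M$ is a positive semidefinite matrix measure on $\Sigma$. Put $M_j=M(\{b_j\})\ne0$ and $\sigma(d\rho)=\rho\operatorname{tr}M(d\rho)$.

The operator norm of a Hankel matrix is at most the $\ell^1$ norm of its defining sequence. Proposition 2 therefore gives
$$
H_0(g,\tilde g)=\int g\tilde g\,d\sigma+\eta\sum_ig_i\tilde g_i+o(\eta)|g|_2|\tilde g|_2,
$$
$$
H_1(g,\tilde g)=\int\rho\,g\tilde g\,d\sigma+o(\eta)|g|_2|\tilde g|_2 .
$$
Define
$$
N_j(g)^2=\int_{\rho\ne b_j}g^2\,d\sigma+\eta|g|_2^2\le2H_0(g,g).
$$

*Trial polynomials.* Apply Proposition 1 to $\{b_j\}$ and $(\Sigma\setminus\{b_j\})\cup\{0\}$. The escape probability is at least $\kappa$, because finitely many extra points are almost surely missed. Raise the polynomial to the power $\lceil\log T/(4m)\rceil$, and rescale it to a polynomial $u_j$ with $\sigma(\{b_j\})u_j(b_j)^2=1$. Its degree is $O(\log T)\le n$, and
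$$
N_j(u_j)^2\le CT^{-\kappa/2+\gamma}+C\eta T^{(1-\kappa+\gamma)/2}\le C\delta .
$$
Thus $H_0(u_j,u_j)\to1$, and for every $g$,
$$
|H_1(u_j,g)-b_jH_0(u_j,g)|\le CN_j(u_j)N_j(g)\le C\sqrt{\delta H_0(g,g)} .
$$
Expanding $u_j=\sum_ix_ig^{(i)}$, we conclude that
$$
\sum_i(\beta_i-b_j)^2x_i^2\le C\delta. \tag{4}
$$

*Separation of eigenvalues.* By (4), each $b_j$ has a generalized eigenvalue within $o(1)$ of it. Hence $\beta_j\ge b_j-o(1)$ for $j\le J$.

Put $b_{J+1}=\max F$. If $i\le J+1$ and $g$ vanishes at $b_1,\dots,b_{i-1}$, then $H_1(g,g)\le(b_i+o(1))H_0(g,g)$. The min–max principle gives $\beta_i\le b_i+o(1)$.

All $\beta_i$ with $i\ne j$ therefore stay a fixed distance from $b_j$. Now (4) yields $\sum_{i\ne j}x_i^2\le C\delta$ and $|x_j|\to1$. It follows that $N_j(g^{(j)})^2\le C\delta$.

*The weighted covariance.* Put $w^{(j)}(z)=z\,g^{(j)}(z)^2$. The normalization $H_0(g^{(j)},g^{(j)})=1$ gives $w^{(j)}(b_j)\operatorname{tr}M_j=1+O(\delta)$. The matrix $\int_{\rho\ne b_j}w^{(j)}dM$ is positive semidefinite with trace $O(\delta)$.

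Every coefficient of $w^{(j)}$ has modulus at most $|g^{(j)}|_2^2\le C\delta/\eta$. So $\sum|w_k|\le T$, and by Proposition 2 the sampling error is $o(\delta)$. Altogether
$$
R=\sum_jM_j/\operatorname{tr}M_j+O(\delta)=A^\top DA+O(\delta),
$$
where $D$ is a fixed positive diagonal matrix. Apply Proposition 3 and finish as in Theorem 2. ∎

The same proof shows that $w^{(j)}$ alone recovers the $j$-th eigenspace. For simple eigenvalues, separately trained animals with the same latent dynamics are thus matched coordinate by coordinate, up to scale and sign, without labels or shared neurons. For linear systems, alignment by eigenvalues was noted in [21].

## Supplementary Note 3

### No estimator has a better exponent

The *error* of a square-integrable encoder is the infimum of the $L^2$ distances between its affine images and $\mathbb E[\Phi(U_0)\mid X_0]$.

**Theorem 4.** *Let $\Sigma\subset\mathbb D$ be compact and closed under conjugation and multiplication. Let $b\in\Sigma$ be isolated and not a product of two points of $\Sigma$. Put $S=\{b,\bar b\}$ and $F=\Sigma\setminus S$, and assume $\kappa=\kappa_F(b)>0$.*

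*There is a Gaussian latent chain with spectrum $\Sigma$ and $d=2$, reversible if $\Sigma\subset[0,1)$. There is also a family of modalities with outputs in $\mathbb R^4$, whose linear dictionaries have $e_\xi=0$ and uniform bounds on $Q$ and $1/c_0$. For some $c>0$ and all large $T$, the following hold for estimators of a two-dimensional embedding.*

*(a) Every estimator based on $X_1,\dots,X_T$ has error at least $cT^{-\kappa/2}$ with probability at least $1/3$, for some modality in the family.*

*(b) Suppose that $|b|=e^{-\lambda}$ and $\max_F|z|=e^{-\Lambda}$ with $\lambda<\Lambda$. For estimators based on $T$ independent pairs at any single offset, the same holds with error $cT^{-(1-\lambda/\Lambda)/2}$.*

*(c) For every $n$, two modalities in the family have the same law of $n+1$ consecutive observations, although their Bayes embeddings are not affinely related.*

With Theorem 2, part (a) shows that the minimax exponent over this family is exactly $\kappa/2$.

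*Proof. The chain.* The set $F$ is infinite, since it contains $b^2,b^3,\dots$. Put $z_0=b$, and choose distinct points $z_1,z_2,\dots$ dense in $F$, with $|z_1|$ maximal. Let $V^i$ be independent stationary circular complex Gaussian AR(1) processes with unit variance and coefficients $z_i$.

By Mehler's formula, products of complex Hermite polynomials form an orthogonal eigenbasis, with eigenvalues $\prod_iz_i^{p_i}\bar z_i^{q_i}$. Products of degree at least two lie in $F$. So the spectrum is $\Sigma$, and we may take $\Phi=(\operatorname{Re}V^0,\operatorname{Im}V^0)$.

If $\Sigma\subset[0,1)$, put $U_t=V_t$ and $Y^i=V^i$. Otherwise put
$$
U_t=(V_t,V_{t-1}),\qquad Y_t^i=\frac{V^i_t-z_iV^i_{t-1}}{1-|z_i|^2}.
$$
As noted in Methods, this enlargement changes neither $\Phi$ nor the spectrum, which already contains $0$. In both cases $\mathbb E[V_k^i\bar Y_0^i]=z_i^k$ for $k\ge0$. For $k<0$ this covariance is $z_i^{|k|}$ in the first case and $0$ in the second.

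*The modalities.* Take $\delta\in(0,1]$ and finitely many nonzero $c_i\in\mathbb C$, $i\ge1$, with $\sum|c_i|\le1$. Put
$$
e_k=\delta b^k-\sum_ic_iz_i^k,
$$
and require $|e_0|\le1$. Define two modalities by
$$
X^{(1)}=V^0+\sum_i|c_i|^{1/2}V^i+Z^{(1)},\qquad
X^{(2)}=\pm\Big(\delta Y^0-\sum_i\bar c_i|c_i|^{-1/2}Y^i+Z^{(2)}\Big).
$$
The noise $Z$ is circular Gaussian and independent across time, with variances $2$ and $\mathbb E[Z^{(1)}\bar Z^{(2)}]=-e_0$. Its covariance matrix is at least $I$.

The autocovariances do not depend on the sign. The cross-covariance is $0$ at lag zero and $\pm e_k$ at lag $k\ge1$. At lag $-k$ it is $\pm e_k$ or $0$. In particular, a single observation has the same law under both signs, and
$$
\mathbb E_\pm[V^0\mid X]=X^{(1)}/v_1\pm\delta X^{(2)}/v_2, \tag{5}
$$
where the variances $v_1,v_2$ lie in a fixed interval $[2,C]$.

Thus $e_\xi=0$, and $Q$ is constant by Gaussianity. The dual slow functions are spanned by the real and imaginary parts of $V_t^0$ in the first case and of $V^0_{t-1}$ in the second. These variables have covariance of modulus at least $|b|$ with $X_t^{(1)}$, which gives a uniform $c_0$.

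*Reduction to testing.* No encoder has error below $c'\delta$ for both signs, if $c'$ is a small constant. Otherwise, add and subtract the two embeddings (5). This places all four normalized real coordinates of $X$ within $O(c')$ of one subspace of dimension at most two. That is impossible, because they are orthonormal, so their squared projections sum to at most two.

If the two laws of the data are within $1/4$ in total variation, every estimator therefore has error at least $c'\delta$ with probability at least $3/8$ under one sign.

For circular Gaussians with covariances $\Gamma_\pm\ge I$ and difference $\Delta$, the sum of the two Kullback–Leibler divergences is
$$
\operatorname{tr}(\Delta\Gamma_-^{-1}\Delta\Gamma_+^{-1})\le\|\Delta\|^2 .
$$
By Pinsker's inequality it suffices to have $\|\Delta\|^2\le1/8$. Put $\tau=1/(32\sqrt T)$.

*(a)* Let $r$ be a nonzero polynomial, and write $\|r\|_F=\max_F|r|$. Start Brownian motion at $b$ and stop it on $F\cup\partial\mathbb D$. The part of its exit law on the circle has mass $\kappa$, and density at most $(1+|b|)/(1-|b|)$ with respect to the uniform law. Subharmonicity of $\log|r|$, followed by Jensen's inequality on that part, gives
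$$
|r(b)|\le C_1\|r\|_F^{1-\kappa}|r|_2^{\kappa}\le C_1\tau^{-\kappa}\big(\|r\|_F+\tau|r|_2\big), \tag{6}
$$
where $C_1\ge1$ depends only on $b$ and $\kappa$. By density, the outer inequality holds for all square-summable coefficient sequences.

Put $\delta=\tau^\kappa/C_1$. In $\ell^2$, consider the balanced convex set of sequences $(\sum_ic_iz_i^k+y_k)_{k\ge0}$, where $c$ is finitely supported, $\sum|c_i|\le1$ and $|y|_2\le\tau$. Its support function is $r\mapsto\|r\|_F+\tau|r|_2$.

By (6) and the Hahn–Banach theorem, its closure contains $(\delta b^k)_{k\ge0}$. We can therefore choose $c$ with $\sum_{k\ge0}|e_k|^2\le4\tau^2$. The covariance matrices of the two recordings then satisfy $\|\Delta\|^2\le64T\tau^2\le1/8$.

*(b)* Let $t$ be the offset and put $\delta=\frac12\tau^{1-\lambda/\Lambda}$. The weighted AM–GM inequality gives $\delta|b|^t\le\frac12(\tau+|z_1|^t)$. A single coefficient with $|c_1|\le\frac12$ therefore achieves $|e_t|\le\tau$ and $|e_0|\le1$. For $T$ independent pairs, $\|\Delta\|^2\le16T\tau^2\le1/8$.

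*(c)* Choose $n$ nonzero points $z_i$, $i\ge1$, and solve the Vandermonde system $e_1=\dots=e_n=0$. For small $\delta>0$ the constraints on $c$ and $e_0$ hold. The two Gaussian laws then agree on $n+1$ consecutive observations, while the embeddings (5) are not affinely related. ∎

### A continuum of fast time scales

It remains to prove (1). Put $a=e^{-\Lambda}$ and $b=e^{-\lambda}$. Since $b^2\le a<b$, Theorem 4 applies to $\Sigma=[0,a]\cup\{b\}$. On $\mathbb D\setminus[0,a]$ define
$$
H(z)=\operatorname{Re}\int_a^z\frac{d\zeta}{\sqrt{\zeta(\zeta-a)(1-a\zeta)}} .
$$
The differential is purely imaginary along both sides of the slit. It is also purely imaginary along the unit circle, where the radicand equals $\zeta^2|1-a\zeta|^2$. Hence $H$ is single-valued and harmonic, vanishes on the slit, and is constant on the circle. It follows that $\kappa=H(b)/H(1)$.

The substitution $\zeta=e^{-u}$ gives (1). Letting $\lambda,\Lambda\to0$ at a fixed ratio gives $\frac2\pi\arccos(\lambda/\Lambda)$.

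Finally, $1-\lambda/\Lambda$ is the probability of escaping from $b$ without entering the whole disc of radius $a$. With positive probability a Brownian path enters that disc, misses the slit and then escapes. So $\kappa>1-\lambda/\Lambda$. ∎
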